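# Lévy–Khintchine Characterization of Epsilon-Capacity for Countable Mixtures of Memoryless Channels with Arbitrary Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known single-letter formulas for the $\varepsilon$-capacity of mixed memoryless channels concern components that obey the strong converse. With infinite alphabets, even one memoryless channel can violate it. This paper determines the $\varepsilon$-capacity, for all $\varepsilon\in[0,1)$, of every mixture of at most countably many stationary memoryless channels with arbitrary alphabets. A cost constraint is allowed if each component has an infinite or sublinear capacity-cost function. The limits of Gallager's function magnified at the origin are Laplace exponents of infinitely divisible laws, and the $\varepsilon$-capacity is an optimized quantile of a mixture of these laws. With feedback, no cost constraint and a countably generated output $\sigma$-algebra, it is given by a control problem over the same exponents. For finitely many components of finite capacity, either the usual mutual-information formula holds for all $\varepsilon$, or the optimistic $\varepsilon$-capacity grows as $\kappa/(1-\varepsilon)$ with an explicit $\kappa>0$.

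## I. Introduction

The *$\varepsilon$-capacity* of a channel is the highest rate at which the error probability can be held asymptotically at or below $\varepsilon$. For a discrete memoryless channel it does not depend on $\varepsilon$, by the *strong converse* [1]. For a *mixed memoryless channel*, where one memoryless component is drawn at random and kept for the whole block, it generally does.

Verdú and Han [2] expressed the $\varepsilon$-capacity of any channel as an optimization over sequences of $n$-letter input distributions. For mixtures, Ahlswede [3] found a single-letter formula at $\varepsilon=0$, and Winkelbauer [4] studied finitely many discrete components. Yagi and Nomura [5] showed that, for a finite input alphabet and countably many components, the $\varepsilon$-capacity is the best $\varepsilon$-quantile of the components' mutual informations. Yagi, Han and Nomura [6] extended this to general mixtures over finite alphabets.

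With arbitrary alphabets that formula is false already for one component (see [7, Ch. 22]). Earlier work in this generality asks when the $\varepsilon$-capacity still equals the capacity. Augustin [8] studied conditions for the strong converse, and Beck and Csiszár [9] proved a converse for small $\varepsilon$. Nakiboğlu [10] gave sufficient conditions, with and without feedback, in terms of Rényi capacities. These results do not give the value of the $\varepsilon$-capacity once it exceeds the capacity.

This paper gives that value for at most countable mixtures, and hence for a single memoryless channel. Each mutual information in the formula of [5] is replaced by an infinitely divisible random variable, read off from Gallager's function [11] near the origin. Theorem 1 needs no assumption on the components when there is no cost constraint, and only a growth condition when there is one. Theorem 2 treats feedback, without a cost constraint and with a countably generated output $\sigma$-algebra. The formulas use only distributions on one input letter. They do involve a limit of such quantities, and Example 1 shows that the answer can depend on the scale along which it is taken.

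The main difficulty is the converse, since codewords cannot be sorted by type. We repeatedly split the code into subcodes until a further split hardly changes their output distributions, and then compare each subcode with an i.i.d. input. The stopping argument is of the entropy-increment kind used in regularity lemmas [12] and in wringing [13]. With feedback, the auxiliary output distribution instead follows a quantized version of the accumulated information.

## II. Preliminaries

### A. General Channel and $\varepsilon$-Capacity

Let $\mathcal X$ be a set, $\mathcal Y$ a measurable space, and $\boldsymbol W=\{W^n\}$ a sequence of channels from $\mathcal X^n$ to $\mathcal Y^n$. Logarithms are natural. Fix a cost function $c:\mathcal X\to[0,\infty)$ and $\Gamma>\inf c$. Every codeword must satisfy $\sum_jc(x_j)\le n\Gamma$. The unconstrained case is $c\equiv0$.

**Definition 1.** Let $e_n(R)$ be the infimum of the average error probability over codes of length $n$ with $\lceil e^{nR}\rceil$ messages. The *$\varepsilon$-capacity* and the *optimistic $\varepsilon$-capacity* are
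$$C(\varepsilon|\boldsymbol W)=\sup\{R\ge0:\limsup_n e_n(R)\le\varepsilon\},\qquad \overline C(\varepsilon|\boldsymbol W)=\sup\{R\ge0:\liminf_n e_n(R)\le\varepsilon\}.$$

The first definition agrees with that of [5], because the best error probability is nondecreasing in the number of messages.

### B. Mixed Memoryless Channel

Let $\Omega\subseteq\{1,2,\dots\}$, let $w_\ell>0$ sum to one over $\Omega$, and let $W_\ell(\cdot|x)$ be probability measures on $\mathcal Y$. The mixed memoryless channel is
$$W^n(\cdot|\boldsymbol x)=\sum_{\ell\in\Omega}w_\ell\prod_{j=1}^nW_\ell(\cdot|x_j).$$
Neither terminal is told $\ell$.

All input distributions $P$ in this paper have finite support. Let $\mathcal P$ be the set of those with $\mathsf E_Pc\le\Gamma$. Write $PW_\ell$ for the output distribution, $I(P,W_\ell)$ for the mutual information, and
$$i_{P,\ell}(x,y)=\log\frac{dW_\ell(\cdot|x)}{d(PW_\ell)}(y).$$
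We choose versions with $\sum_xP(x)e^{i_{P,\ell}(x,y)}=1$ for all $y$. Without arguments, $i_{P,\ell}$ denotes the value at $(X,Y)\sim P\times W_\ell$. Since $|t|\le t+2e^{-t}$,
$$\mathsf E[e^{-i_{P,\ell}}|X]\le1,\qquad \mathsf E\big[|i_{P,\ell}|\,\big|X\big]\le D(W_\ell(\cdot|X)\|PW_\ell)+2.\tag{1}$$
For a given $n$, let $Z_\ell(P;b)$ be $1/n$ times the sum of $b$ independent copies of $i_{P,\ell}$, and put $Z_\ell(P)=Z_\ell(P;n)$.

Let $C_\ell(\Gamma')=\sup\{I(P,W_\ell):\mathsf E_Pc\le\Gamma'\}$, $C_\ell=C_\ell(\Gamma)$, and $\Omega_0=\{\ell:C_\ell<\infty\}$.

**Assumption 1.** For each $\ell\in\Omega_0$, $C_\ell(\Gamma')/\Gamma'\to0$ as $\Gamma'\to\infty$.

This holds automatically when there is no cost constraint. It also holds for finite-dimensional Gaussian channels under a power constraint.

### C. Tangents of Gallager's Function

For $\rho\ge0$, Gallager's function is
$$E_0(\rho,P,W_\ell)=-\log\int\Big(\sum_xP(x)e^{i_{P,\ell}(x,y)/(1+\rho)}\Big)^{1+\rho}PW_\ell(dy).$$
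It is concave and nondecreasing in $\rho$, vanishes at $0$, and has slope $I(P,W_\ell)$ there [11]. Define its magnification
$$\Psi_n(P)=\big(s\mapsto nE_0(s/n,P,W_\ell)\big)_{\ell\in\Omega_0},\qquad P\in\mathcal P.$$
The $\ell$-th coordinate is a $C_\ell$-Lipschitz function on $[0,\infty)$ that vanishes at $0$. Families of such functions form a compact metrizable space under coordinatewise locally uniform convergence.

**Definition 2.** Let $K_n$ be the closure of $\{\Psi_n(P):P\in\mathcal P\}$. A *tangent set* is a Hausdorff limit of $K_n$ along some infinite set $N$ of block lengths. Its elements $\psi=(\psi_\ell)_{\ell\in\Omega_0}$ are *tangents*. The family of all tangent sets is denoted by $\mathfrak K$.

By compactness, every infinite set of block lengths contains one along which $K_n$ converges. If $K_n\to K$ along $N$, then every $\psi\in K$ is the limit along $N$ of some sequence $\Psi_n(P_n)$. Moreover, every limit point of any sequence $\Psi_n(P_n)$, $n\in N$, belongs to $K$.

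**Lemma 1.** Suppose $\Psi_n(P_n)\to\psi$ along $N$, and let $\ell\in\Omega_0$. Along $N$ the following hold.

(a) If $b/n\to\tau\in(0,\infty)$, then $Z_\ell(P_n;b)$ converges in law to a variable $S_{\psi_\ell}(\tau)\ge0$ with Laplace transform $e^{-\tau\psi_\ell(s)}$.

(b) There are $d_\ell\ge0$ and a measure $\nu_\ell$ on $(0,\infty)$ such that
$$\psi_\ell(s)=d_\ell s+\int(1-e^{-su})\,\nu_\ell(du),\qquad d_\ell+\int u\,\nu_\ell(du)\le\liminf I(P_n,W_\ell).$$

(c) If $u>0$ is not an atom of $\nu_\ell$, then $n\Pr\{i_{P_n,\ell}>nu\}\to\nu_\ell((u,\infty))$.

(Proof) See Appendix A. □

Thus $S_{\psi_\ell}(1)$ is a constant $d_\ell$ plus Poisson jumps. A jump represents a single channel use that delivers order $n$ nats.

## III. Main Theorems

### A. General Mixed Memoryless Channels

For a tangent $\psi$, define
$$F_w(R|\psi)=\sum_{\ell\in\Omega_0}w_\ell\Pr\{S_{\psi_\ell}(1)\le R\}.$$

**Theorem 1.** Let $\boldsymbol W$ be a mixture of at most countably many memoryless channels satisfying Assumption 1. For every $\varepsilon\in[0,1)$,
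$$C(\varepsilon|\boldsymbol W)=\inf_{K\in\mathfrak K}\ \sup_{\psi\in K}\ \sup\{R:F_w(R|\psi)\le\varepsilon\},\tag{2}$$
$$\overline C(\varepsilon|\boldsymbol W)=\sup_{K\in\mathfrak K}\ \sup_{\psi\in K}\ \sup\{R:F_w(R|\psi)\le\varepsilon\}.\tag{3}$$

(Proof) See Sect. V. □

### B. Special Case: Channels without Jumps

**Corollary 1.** In the setting of Theorem 1, suppose that $\Omega_0=\Omega$ and
$$\lim_{t\to\infty}\sup_{P\in\mathcal P}t\Pr\{i_{P,\ell}>t\}=0\qquad(\ell\in\Omega).\tag{4}$$
Then
$$C(\varepsilon|\boldsymbol W)=\overline C(\varepsilon|\boldsymbol W)=\inf_{\delta>0}\sup_{P\in\mathcal P}\sup\Big\{R:\sum_\ell w_\ell\mathbf 1\{I(P,W_\ell)\le R\}\le\varepsilon+\delta\Big\}.\tag{5}$$

For finite $\mathcal X$ we have $\Pr\{i_{P,\ell}>t\}\le|\mathcal X|e^{-t}$, and (5) is the formula of [5]. The next result describes what happens when (4) fails.

**Corollary 2.** In the setting of Theorem 1, suppose that $\Omega_0=\Omega$ is finite. Then
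$$\lim_{\varepsilon\uparrow1}(1-\varepsilon)\,\overline C(\varepsilon|\boldsymbol W)=\kappa:=\limsup_{t\to\infty}\sup_{P\in\mathcal P}\ t\sum_\ell w_\ell\Pr\{i_{P,\ell}>t\}.$$
In particular, both equalities in (5) hold for all $\varepsilon$ if and only if $\kappa=0$.

(Proof) Both corollaries are proved in Appendix B. □

For one channel of finite capacity, the last statement is a criterion for the strong converse. Criteria of this kind go back to [8], and no priority is claimed for that special case. The limit shows more: whenever the strong converse fails, the factor $1/(1-\varepsilon)$ in Fano's bound is the true order of growth of $\overline C$.

### C. $\varepsilon$-Capacity with Feedback

Let $c\equiv0$. Assume that $\mathcal X$ is a measurable space, that each $W_\ell$ is a Markov kernel, and that the $\sigma$-algebra of $\mathcal Y$ is countably generated. In a feedback code, the $j$-th input is a measurable function of the message and the first $j-1$ outputs. Define $e_n^{\rm fb}$, $C^{\rm fb}$ and $\overline C^{\rm fb}$ as in Definition 1.

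Fix $K\in\mathfrak K$. For $\ell\in\Omega_0$ and a bounded nonincreasing function $\varphi$, put
$$(H_{\ell,k}\varphi)(z)=\inf_{\psi\in K}\mathsf E\,\varphi\big(z+S_{\psi_\ell}(1/k)\big),$$
$$G_\ell(R|K)=\inf_{k\ge1}\big((H_{\ell,k})^k\,\mathbf 1_{(-\infty,R]}\big)(0),\qquad G_w(R|K)=\sum_{\ell\in\Omega_0}w_\ell G_\ell(R|K).$$
In words, a controller runs an increasing process for unit time and switches among tangents as it watches the process. Then $G_\ell(R|K)$ is the least probability of failing to exceed $R$.

**Theorem 2.** Under the assumptions of this subsection, every mixture of at most countably many memoryless channels satisfies, for all $\varepsilon\in[0,1)$,
$$C^{\rm fb}(\varepsilon|\boldsymbol W)=\inf_{K\in\mathfrak K}\sup\{R:G_w(R|K)\le\varepsilon\}.$$
The same formula with $\sup_K$ in place of $\inf_K$ gives $\overline C^{\rm fb}(\varepsilon|\boldsymbol W)$.

(Proof) See Sect. VI. □

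Under (4) all tangents are linear by Lemma 1(c), so $G_\ell(R|K)=\mathbf 1\{C_\ell\le R\}$. Combined with Corollary 2, this shows that a single channel of finite capacity, in the present setting, has the strong converse with feedback exactly when it has it without.

### D. Examples

**Example 1.** This is a variant of the channel in [7, Ch. 22]. The inputs are pairs $(m,j)$ with $m\ge3$ and $1\le j\le m$. With probability $p_m=1/\log m$ the output is uniform on $[(j-1)/m,j/m)$. Otherwise it is uniform on $[0,1)$. By convexity, each output law has divergence at most $1$ from the uniform law, so the capacity is at most $1$.

Take $m=\lceil e^{rn}\rceil$ with $j$ uniform, and let $\alpha=1/(1+s/n)$. The inner sum in $E_0$ equals
$$\Big(1-\frac1m\Big)(1-p_m)^\alpha+\frac1m(1-p_m+mp_m)^\alpha=1-\frac{1-e^{-rs}}{rn}+o(1/n).$$
So $\psi^{(r)}(s)=(1-e^{-rs})/r$ is a tangent, and its law is that of $r$ times a Poisson variable of mean $1/r$. Randomizing $m$ gives convex combinations. Taking closures and using Lemma 1(b), there is exactly one tangent set, and it corresponds to *all* infinitely divisible laws on $[0,\infty)$ with mean at most $1$.

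To evaluate (2), we use an inequality of Fu et al. [14]: independent nonnegative $X_1,\dots,X_k$ with means at most $1$ satisfy $\Pr\{\sum X_i<t\}\ge(1-1/t)^k$ for $t\ge k+1$. Splitting $S_\psi(1)$ into $k$ i.i.d. parts and letting $k\to\infty$ gives $\Pr\{S_\psi(1)<R\}\ge e^{-1/R}$ for $R>1$. The tangents $s$ and $\psi^{(r)}$ then show that
$$C(\varepsilon|\boldsymbol W)=\max\{1,\,1/\log(1/\varepsilon)\}.$$

With feedback and $R>1$, use $r=R-1+(t+1)/k$ in stage $t$ until a jump occurs, and the tangent $s$ afterwards. The failure probability tends to $1-1/R$, which is optimal by Markov's inequality. Hence $C^{\rm fb}(\varepsilon|\boldsymbol W)=1/(1-\varepsilon)$.

Now keep only the inputs with $m=\lceil\exp(2^{k^2})\rceil$, $k\ge1$. Along $n=\lfloor2^{k^2}/r\rfloor$ the tangent $\psi^{(r)}$ survives, so the capacity is still $1$ and $\overline C$ is unchanged. Along $n=2^{k^2+k}$, the transition density $f$ satisfies $n\Pr\{\log f>nu\}=O(2^{-k})$ for each $u>0$, uniformly in the input. Since $\Pr\{i_P>\log f+t\}\le e^{-t}$, all tangents along this sequence are linear. Thus $C(\varepsilon|\boldsymbol W)=1$ for all $\varepsilon$, and (2) differs from (3) for $\varepsilon>1/e$.

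**Example 2 (an uncountable mixture).** Let the state $\theta=(\theta_1,\theta_2,\dots)$ consist of independent fair bits. On input $a\in\{1,2,\dots\}$, the output is a sequence of independent fair bits, except that bit $a$ is set to $1$ if $\theta_a=1$. Each component has densities bounded by $2$ with respect to the fair-bit law, so it satisfies (4).

Send message $a\le M$ as $(a,\dots,a)$, and decode to a position at most $M$ whose bit is always $1$. The error probability is at most $1/2+M2^{-n}$. Hence $C(1/2|\boldsymbol W)\ge\log2$.

On the other hand, superadditivity of divergence from a product law and Pinsker's inequality give
$$I(P,W_\theta)\le\sum_a\theta_a\big(P(a)\log2-P(a)^2/2\big).$$
If $\sum_aP(a)^2\ge1/16$, this is at most $\log2-1/32$ for every $\theta$. Otherwise, by Chebyshev's inequality, it is at most $\frac34\log2$ with probability at least $3/4$. So the integral version of (5) is at most $\log2-1/32$ at $\varepsilon=1/2$. Corollary 1 therefore does not extend to uncountable mixtures.

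## IV. One-Shot Bounds

The first lemma is a version of the meta converse [15]. As in [16] and [5], it uses many auxiliary output laws at once. Here a label selects among them.

**Lemma 2.** Let $U$ be uniform on $M$ messages, and let the output $Y$ have density $\pi_m$ given $U=m$. Let $V$ be a countably valued function of $(U,Y)$, and let $q_v$ be probability densities. For a finite set $\mathcal V$ and $t>0$, every decoder has error probability at least
$$\Pr\Big\{\log\frac{\pi_U(Y)}{q_V(Y)}\le\log M-t\Big\}-\Pr\{V\notin\mathcal V\}-|\mathcal V|e^{-t}.$$

(Proof) Let $D_m$ be the decoding sets. The probability that the displayed event occurs, $V\in\mathcal V$, and decoding is correct is at most $\frac1M\sum_{v\in\mathcal V}\sum_mMe^{-t}\int_{D_m}q_v\le|\mathcal V|e^{-t}$. □

The information density need not be uniformly integrable over $\mathcal P$. Its conditional mean given the input is, as the next lemma shows.

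**Lemma 3.** Let $\ell\in\Omega_0$. Under Assumption 1 there is a function $\omega_\ell$, with $\omega_\ell(p)\to0$ as $p\to0$, such that
$$\mathsf E\big[|i_{P,\ell}|\,\mathbf 1\{X\in\mathcal B\}\big]\le\omega_\ell(p)\quad\text{whenever }P\in\mathcal P,\ P(\mathcal B)\le p.$$
In particular, the variables $D(W_\ell(\cdot|X)\|PW_\ell)$, $X\sim P\in\mathcal P$, are uniformly integrable.

(Proof) Let $p'=P(\mathcal B)>0$, and let $P'$ be $P$ conditioned on $\mathcal B$. Then $\mathsf E_{P'}c\le\Gamma/p'$ and $PW_\ell\ge p'\,P'W_\ell$. By (1), the expectation is at most $p'\big(C_\ell(\Gamma/p')+\log(1/p')+2\big)$, which tends to $0$ with $p'$. The divergences are nonnegative, have mean at most $C_\ell$, and are bounded by $\mathsf E[|i_{P,\ell}|\,|X]$. This gives the last claim. □

The third lemma compares distributions through finitely many values of their Laplace transforms.

**Lemma 4.** For $R,\gamma>0$ there are an integer $r$ and a constant $\beta$ with the following property. If $n\ge r$, $\mathsf Ee^{-nZ}\le1$ and $\mathsf Ee^{-nZ'}\le1$, then
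$$\Pr\{Z'\le R-2\gamma\}\le\Pr\{Z\le R-\gamma\}+\beta\sum_{s=1}^r\big|\mathsf Ee^{-sZ}-\mathsf Ee^{-sZ'}\big|+2\gamma+2\beta e^{r-n}.$$

(Proof) Take a continuous $\varphi$ with $\mathbf 1\{z\le R-2\gamma\}\le\varphi(z)\le\mathbf 1\{z\le R-\gamma\}$. By the Weierstrass theorem in the variable $e^{-z}\in[0,e]$, some $\sum_{s=0}^r\beta_se^{-sz}$ is within $\gamma$ of $\varphi(z)$ for all $z\ge-1$. Put $\beta=1+\sum_s|\beta_s|$. For $z<-1$ the approximation error is at most $\beta e^{-rz}$, and $\mathsf E[e^{-rZ}\mathbf 1\{Z<-1\}]\le e^{r-n}$. Apply the approximation to both $Z$ and $Z'$. □

## V. Proof of Theorem 1

Throughout this section, Assumption 1 holds, $K_n\to K$ along $N$, and $R>0$.

### A. Converse Part

**Theorem 3 (Converse Theorem).** There is $\psi\in K$ such that $F_w(R'|\psi)\le\liminf_{n\in N}e_n(R)$ for all $R'<R$.

The main step is a reduction from arbitrary codes to i.i.d. inputs.

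**Lemma 5.** For every finite $L\subseteq\Omega_0$ and $\gamma>0$,
$$e_n(R)\ge\inf_{P\in\mathcal P}\sum_{\ell\in L}w_\ell\Pr\{Z_\ell(P)\le R-3\gamma\}-2\gamma-o(1).$$

(Proof) Fix a code with $M=\lceil e^{nR}\rceil$ codewords $\boldsymbol x_m$. All $o(1)$ terms below are uniform in the code. Take $r$ from Lemma 4 and let $n>r$.

Let $P_m$ be the empirical distribution of $\boldsymbol x_m$. For a set $A$ of messages, let $P_A\in\mathcal P$ be the average of $P_m$ over $A$, and put $Q_{A,\ell}=P_AW_\ell$. For $1\le s\le r$, and for $x$ and $P$ carried by the support of $P_A$, define
$$h_{\ell,s}(x,A)=\int e^{-(s/n)\,i_{P_A,\ell}(x,y)}\,W_\ell(dy|x),\qquad \lambda_{\ell,s}(P,A)=\Big(\sum_xP(x)h_{\ell,s}(x,A)\Big)^n.$$
Both lie in $(0,1]$, by (1) and Jensen's inequality.

*Step 1: splitting the code.* Let $T=\lceil\sqrt n\rceil$. Start from the trivial partition of the messages and refine it $T$ times. In each round, split every cell $A$ according to the integers
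$$\lceil T\lambda_{\ell,s}(P_m,A)\rceil,\qquad \ell\in L,\ 1\le s\le r.$$
Each partition has at most $T^{|L|rT}=e^{o(n)}$ cells. The quantity $\lambda_{\ell,s}(P,A)$ is a monotone function of a linear functional of $P$. Hence every piece $A'$ of $A$ satisfies
$$|\lambda_{\ell,s}(P_m,A)-\lambda_{\ell,s}(P_{A'},A)|\le1/T\qquad(m\in A').\tag{6}$$

Let $U$ be a uniform message and $V_t$ its cell after $t$ rounds. Let $X$ be the letter of $\boldsymbol x_U$ at an independent uniform position, and $Y_\ell$ the corresponding output of $W_\ell$. The chain rule and data processing give
$$\sum_{t=0}^{T-1}I(V_{t+1};Y_\ell|V_t)=I(V_T;Y_\ell)\le I(X;Y_\ell)\le C_\ell.$$
So there is a round $t$ for which, writing $A=V_t$ and $A'=V_{t+1}$,
$$\sum_{\ell\in L}\mathsf E\,D(Q_{A',\ell}\|Q_{A,\ell})\le\frac1T\sum_{\ell\in L}C_\ell=o(1).\tag{7}$$

Fix this round. For a message $m$ with cells $A'\subseteq A$, define
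$$Z'_{\ell,m}=\frac1n\sum_ji_{P_A,\ell}(x_{m,j},Y_j),\qquad Z''_{\ell,m}=\frac1n\sum_ji_{P_A,\ell}(\tilde X_j,\tilde Y_j).$$
Here the $Y_j$ are the outputs of $W_\ell$ for $\boldsymbol x_m$, and the pairs $(\tilde X_j,\tilde Y_j)$ are i.i.d. with law $P_{A'}\times W_\ell$. Apply Lemma 2 with label $A$ and auxiliary laws $Q_{A,\ell}^{\times n}$. The error probability $\varepsilon_\ell$ of the code over $W_\ell$ satisfies
$$\varepsilon_\ell\ge\frac1M\sum_m\Pr\{Z'_{\ell,m}\le R-\gamma\}-o(1).\tag{8}$$

*Step 2: from a codeword to i.i.d. letters.* Put $u_j=1-h_{\ell,s}(x_{m,j},A)$ and $D_j=D(W_\ell(\cdot|x_{m,j})\|Q_{A,\ell})$. Then $0\le u_j\le\min\{1,sD_j/n\}$. With $\bar u$ the average of the $u_j$,
$$\mathsf Ee^{-sZ'_{\ell,m}}=\prod_j(1-u_j),\qquad\lambda_{\ell,s}(P_m,A)=(1-\bar u)^n.$$
Since $|1-u-e^{-u}|\le u^2/2$, both are within $\frac12\sum_ju_j^2$ of $e^{-n\bar u}$. Their difference is therefore at most
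$$\sum_ju_j^2\le\frac sn\sum_jD_j\min\{1,sD_j/n\}.$$
The average of this bound over $m\in A$ is $s\,\mathsf E[D\min\{1,sD/n\}]$, where $D=D(W_\ell(\cdot|X)\|P_AW_\ell)$ and $X\sim P_A$. By Lemma 3 it is $o(1)$, uniformly in $A$.

Also $\mathsf Ee^{-sZ''_{\ell,m}}=\lambda_{\ell,s}(P_{A'},A)$. Hence (6) and Lemma 4 give
$$\frac1M\sum_m\Pr\{Z''_{\ell,m}\le R-2\gamma\}\le\frac1M\sum_m\Pr\{Z'_{\ell,m}\le R-\gamma\}+2\gamma+o(1).\tag{9}$$

*Step 3: changing the output distribution.* Realize $Z_\ell(P_{A'})$ on the pairs $(\tilde X_j,\tilde Y_j)$. Then
$$Z''_{\ell,m}-Z_\ell(P_{A'})=\frac1n\sum_j\log\frac{dQ_{A',\ell}}{dQ_{A,\ell}}(\tilde Y_j).$$
Each logarithm has mean $\delta=D(Q_{A',\ell}\|Q_{A,\ell})$. The mean of its negative part is at most the total variation distance between the two laws, which is at most $\sqrt{\delta/2}$. So the difference has absolute mean at most $\delta+\sqrt{2\delta}$. By (7) and the Jensen and Markov inequalities,
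$$\frac1M\sum_m\Pr\{Z_\ell(P_{A'})\le R-3\gamma\}\le\frac1M\sum_m\Pr\{Z''_{\ell,m}\le R-2\gamma\}+o(1).\tag{10}$$

Combine (8)–(10), multiply by $w_\ell$, and sum over $L$. The partition is the same for all $\ell\in L$. So the left side is an average, over the cells $A'$, of the expression whose infimum appears in the lemma. □

We now prove Theorem 3. Apply Lemma 5 with $L_j=\Omega_0\cap[1,j]$ and $\gamma=1/j$. We obtain increasing $n_j\in N$, along which $e_n(R)$ tends to its lower limit over $N$, and distributions $P_j\in\mathcal P$ such that, at length $n_j$,
$$\sum_{\ell\in L_j}w_\ell\Pr\{Z_\ell(P_j)\le R-3/j\}\le e_{n_j}(R)+3/j.$$
Pass to a subsequence on which $\Psi_{n_j}(P_j)\to\psi\in K$. By Lemma 1(a) and Fatou's lemma, the lower limit of the left side is at least $F_w(R'|\psi)$ for every $R'<R$. □

### B. Direct Part

**Theorem 4 (Direct Theorem).** For every $\psi\in K$, $\limsup_{n\in N}e_n(R)\le F_w(R|\psi)$.

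(Proof) Choose $P_n\in\mathcal P$ with $\Psi_n(P_n)\to\psi$ along $N$. Fix a finite $L\subseteq\Omega$, a number $\gamma>0$, and a letter $x_0$ with $c(x_0)<\Gamma$. By Lemma 3 there are $\tau\in(0,1)$ and $\bar c>\Gamma$ such that
$$\Gamma/\bar c<\gamma/2,\qquad \tau(C_\ell+2)+\omega_\ell(\Gamma/\bar c)<\gamma^2\quad(\ell\in L\cap\Omega_0).\tag{11}$$
Choose $P^\dagger$ with $\mathsf E_{P^\dagger}c<\Gamma$ and $\tau I(P^\dagger,W_\ell)>R+\gamma$ for all $\ell\in L\setminus\Omega_0$. By concavity of mutual information, such a $P^\dagger$ is obtained by mixing the point mass at $x_0$ with elements of $\mathcal P$ that have very large mutual information for these components.

*Encoding.* Let $b=\lfloor(1-\tau)n\rfloor$. For each message, independently draw $X_1,\dots,X_b$ from $P_n$ and $X_{b+1},\dots,X_n$ from $P^\dagger$. Before transmission, replace by $x_0$ each of the first $b$ letters whose cost exceeds $\bar c$. The total cost is then a sum of bounded independent terms, with mean at most $n\Gamma-\tau n(\Gamma-\mathsf E_{P^\dagger}c)$. It exceeds $n\Gamma$ with probability $o(1)$. In that event, send $(x_0,\dots,x_0)$ and count an error.

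*Decoding.* Using the originally drawn letters, give each message the scores
$$\sum_{j\le b:\ c(X_j)\le\bar c}i_{P_n,\ell}(X_j,Y_j)\quad(\ell\in L\cap\Omega_0),\qquad\sum_{j>b}i_{P^\dagger,\ell}(X_j,Y_j)\quad(\ell\in L\setminus\Omega_0).$$
Output the first message that has a score above $n(R+\gamma)$.

*Wrong messages.* The word of a wrong message is independent of the output. Given the output, the exponential of each of its scores has mean at most $(1+\Gamma/\bar c)^n\le e^{n\gamma/2}$. So the probability that some wrong message passes is at most $|L|e^{-n\gamma/2}$.

*The true message.* If the component is $\ell\in L\setminus\Omega_0$, the true message passes with probability tending to one, by the law of large numbers. If $\ell\in L\cap\Omega_0$, its $\ell$-th score divided by $n$ is obtained from $Z_\ell(P_n)$ by deleting terms. By (1) and (11), the deleted part has absolute mean below $\gamma^2$ for large $n$. The failure probability is thus at most $\Pr\{Z_\ell(P_n)\le R+2\gamma\}+\gamma$.

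By Lemma 1(a),
$$\limsup_{n\in N}e_n(R)\le F_w(R+2\gamma|\psi)+\gamma+\sum_{\ell\notin L}w_\ell.$$
Let $\gamma\downarrow0$ and $L\uparrow\Omega$. □

Theorem 1 now follows. If $\limsup_ne_n(R)\le\varepsilon$, then Theorem 3, applied to every $K$, shows that the right side of (2) is at least $R$. Conversely, let $R$ be smaller than that right side. Choose $N$ along which $e_n(R)$ tends to its upper limit and $K_n$ converges. Theorem 4 shows that this limit is at most $\varepsilon$.

For (3), apply Theorem 3 along a set $N$ on which $e_n(R)$ tends to its lower limit and $K_n$ converges. Apply Theorem 4 to any $K$ whose value in (3) exceeds $R$. □

## VI. Proof of Theorem 2

Again let $K_n\to K$ along $N$ and $R>0$. Theorem 2 follows from the next two theorems by the argument that ends Sect. V.

We use two observations. First, $H_{\ell,k}$ preserves order, monotonicity, the range $[0,1]$ and Lipschitz constants. Second, if $\xi_n\to\xi$ in law and $\varphi$ is bounded and Lipschitz, then
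$$\sup_z|\mathsf E\varphi(z+\xi_n)-\mathsf E\varphi(z+\xi)|\to0,\tag{12}$$
because the bounded-Lipschitz distance metrizes convergence in law.

### A. Converse Part

**Theorem 5.** For $R'<R$, $\liminf_{n\in N}e_n^{\rm fb}(R)\ge G_w(R'|K)$.

(Proof) By Fatou's lemma, it suffices to show that the error probability over each $W_\ell$, $\ell\in\Omega_0$, has lower limit at least $G_\ell(R'|K)$. Fix $\ell$, drop it from the notation, and put $B=C_\ell+2$, so that $\mathsf E|i_P|\le B$ for all $P$. Fix $\gamma>0$ and an integer $k$. Let $n\ge k$ and $b=\lceil n/k\rceil$. Append dummy inputs so that the code has length $kb$. Constants in $O(\cdot)$ depend only on $\gamma$ and $B$.

*Step 1: finitely many letters.* Kemperman [17] showed that a channel of finite capacity $C_\ell$ admits a law $Q$ with $D(W(\cdot|x)\|Q)\le C_\ell$ for all $x$. So all $W(\cdot|x)$ have densities in the separable space $L^1(Q)$. Choose letters $a_1,a_2,\dots$ whose output laws are dense among them.

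Replace each transmitted letter by the first $a_j$ within total variation $n^{-2}$. This map is measurable, since total variation is a supremum over a countable algebra. Then replace all $a_j$ with sufficiently large index by $a_1$. These changes alter the error probability by $o(1)$. We may thus assume that the code uses finitely many letters.

*Step 2: smooth test functions.* We smooth the value functions of the control problem, a device due to Krylov [18]. Let $\varphi$ equal $1$ up to $R-3\gamma$, equal $0$ from $R-2\gamma$ on, and be linear in between. Put $u_t=(H_k)^{k-t}\varphi$ for $0\le t\le k$. Then $\|u_t-u_{t+1}\|_\infty\le B/(\gamma k)$.

Let $v_t$ be the convolution of $u_t$ with a fixed smooth probability density supported in $[0,\gamma]$. Then
$$v_0(0)\ge G(R-3\gamma|K),\qquad v_k\le\mathbf 1_{(-\infty,R-\gamma]},\qquad v_t\le H_kv_{t+1},\tag{13}$$
$$\|v_t''\|_\infty=O(1),\qquad\|v_t'-v_{t+1}'\|_\infty=O(1/k).\tag{14}$$
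The last inequality in (13) follows by averaging shifts of $u_t(z)\le\mathsf Eu_{t+1}(z+S_\psi(1/k))$, which holds for every $\psi\in K$.

Uniformly in $z$, $t$ and $P$, we have along $N$
$$\mathsf Ev_{t+1}(z+Z(P;b))\ge v_t(z)-o(1).\tag{15}$$
Otherwise a violating sequence $P_n$ would have a subsequence with a tangent in $K$, contradicting Lemma 1(a), (12) and (13).

Write $\Delta_Pv(z)=\mathsf Ev(z+i_P/n)-v(z)$. By (14), $\Delta_Pv_{t+1}$ is Lipschitz with constant $O(1/n)$. Every partial sum of $Z(P;b)$ has absolute mean $O(1/k)$. Adding the $b$ terms one at a time gives
$$\mathsf Ev_{t+1}(z+Z(P;b))-v_{t+1}(z)=b\,\Delta_Pv_{t+1}(z)+O\big(b/(kn)\big).\tag{16}$$

Define $g_{tb+a}=(1-a/b)v_t+(a/b)v_{t+1}$ for $0\le a\le b$. For $tb<j\le(t+1)b$ we have $g_j-g_{j-1}=(v_{t+1}-v_t)/b$, and (14) gives $\Delta_Pg_j=\Delta_Pv_{t+1}+O(1/(kn))$. Combining these with (15) and (16),
$$\mathsf Eg_j(z+i_P/n)-g_{j-1}(z)\ge-O\big(1/(kn)\big)-o(1/n),\tag{17}$$
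uniformly in $j$, $z$ and $P$.

*Step 3: auxiliary output laws.* Let $\eta=n^{-1/4}$ and $Z_0=V_1=0$. Let $X_j,Y_j$ be the inputs and outputs of the code under a uniform message. Recursively, let $P_{j,v}$ be the law of $X_j$ given $V_j=v$, and put
$$i_j=i_{P_{j,V_j}}(X_j,Y_j),\qquad Z_j=Z_{j-1}+i_j/n.$$
Set $V_{j+1}=V_j$ if $|Z_j-V_j|\le\eta$. Otherwise *reset* $V_{j+1}$ to the multiple of $\eta$ nearest to $Z_j$.

Always $|V_j-Z_{j-1}|\le\eta$. Also $V_j$ is a function of the message and $Y_1,\dots,Y_{j-1}$. Hence, given $V_j=v$, the variable $i_j$ has exactly the law of $i_{P_{j,v}}$.

The total movement $\sum_j|i_j|/n$ has mean at most $2B$, so it is at most $1/\eta$ with probability $1-o(1)$. Each reset requires a further movement of at least $\eta/2$. On this event the path $(V_j)_j$ has at most $2\sqrt n$ resets, to values in a fixed set of size at most $2\sqrt n+3$. There are $e^{o(n)}$ such paths.

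Apply Lemma 2 with the path as label and with auxiliary laws $\prod_jP_{j,v_j}W$. The log-likelihood ratio there is $nZ_{kb}$. By (13), the error probability is at least
$$\Pr\{Z_{kb}\le R-\gamma\}-o(1)\ge\mathsf Eg_{kb}(Z_{kb})-o(1).\tag{18}$$

*Step 4: summation.* By (14), the derivative in $z$ of $g_j(z+i_j/n)-g_{j-1}(z)$ is $O((|i_j|+1)/n)$. Evaluating this expression at $V_j$ rather than at $Z_{j-1}$ therefore changes its mean by $O(\eta/n)$. Conditioning on $V_j$ and using (17),
$$\mathsf E[g_j(Z_j)-g_{j-1}(Z_{j-1})]\ge-O\big(1/(kn)\big)-o(1/n).$$
Sum over $j\le kb\le2n$. By (13) and (18), the error probability is at least $G(R-3\gamma|K)-O(1/k)-o(1)$. Take $3\gamma=R-R'$, let $n\to\infty$ along $N$, and then let $k\to\infty$. □

### B. Direct Part

**Theorem 6.** For $R''>R$, $\limsup_{n\in N}e_n^{\rm fb}(R)\le G_w(R''|K)$.

(Proof) Fix a finite $L\subseteq\Omega$ and $0<\gamma<R''-R$. Any two distinct components differ on some input letter. So a training sequence of fixed length $n_0$ identifies a component in $L$, up to equality of channels, with error probability at most $\gamma$. Through the feedback, both terminals know the estimate. Components of infinite capacity support rate $R$ with vanishing error. It remains to code for a known $\ell\in\Omega_0$ with $n-n_0$ channel uses.

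Take a nonincreasing Lipschitz $\varphi$ with $\mathbf 1_{(-\infty,R+\gamma]}\le\varphi\le\mathbf 1_{(-\infty,R'']}$. Choose $k$ so that the functions $u_t=(H_{\ell,k})^{k-t}\varphi$ satisfy $u_0(0)\le G_\ell(R''|K)+\gamma$.

The law of $S_{\psi_\ell}(1/k)$ depends continuously on $\psi$ in the compact set $K$. By (12), there is a finite $K'\subseteq K$ over which the infimum defining $u_t(z)$ is attained within $\gamma/k$, for all $t<k$ and all $z$. For each $\psi\in K'$, choose $P_n^\psi$ with $\Psi_n(P_n^\psi)\to\psi$ along $N$. Let $b=\lfloor(n-n_0)/k\rfloor$. For large $n\in N$, Lemma 1(a) and (12) give
$$\min_{\psi\in K'}\mathsf Eu_{t+1}\big(z+Z_\ell(P_n^\psi;b)\big)\le u_t(z)+2\gamma/k\qquad\text{for all }z\text{ and }t<k.\tag{19}$$

For each message, each of $k$ blocks and each $\psi\in K'$, draw an independent word of $b$ i.i.d. letters from $P_n^\psi$. The encoder keeps track of $z$, the sum of the information densities of the words sent so far, divided by $n$. In block $t+1$ it sends the word for the first minimizer in (19). That word is drawn independently of the past. By induction, the final value of $z$ satisfies
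$$\Pr\{z\le R+\gamma\}\le\mathsf E\varphi(z)\le G_\ell(R''|K)+3\gamma.$$

The decoder looks for a message such that, for some one of the $|K'|^k$ possible sequences of choices, the total information density exceeds $n(R+\gamma)$. The words of wrong messages are independent of the output. So some wrong message passes with probability at most $|K'|^ke^{-n\gamma}\to0$. Average over $\ell$, and let $\gamma\downarrow0$ and $L\uparrow\Omega$. □

## Appendix A: Proof of Lemma 1

Drop the index $\ell$. For $0<s<n$, put $\rho=s/(n-s)$ and
$$g(y)=\sum_xP_n(x)e^{i_{P_n}(x,y)/(1+\rho)}.$$
Jensen's inequality gives $0\le g\le1$. Under $P_nW$, the mean of $1-g$ is $a_n=1-\mathsf Ee^{-(s/n)i_{P_n}}$. Since $1-g\le1-g^{1+\rho}\le(1+\rho)(1-g)$,
$$a_n\le1-e^{-E_0(\rho,P_n,W)}\le(1+\rho)a_n.$$
As $n\rho\to s$, it follows that $na_n\to\psi(s)$. Hence $Z=Z(P_n;b)$ satisfies
$$\mathsf Ee^{-sZ}=(1-a_n)^b\to e^{-\tau\psi(s)}.$$

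By (1), $\mathsf E|Z|$ is bounded, $\Pr\{Z\le-\delta\}\le e^{-n\delta}$ for $\delta>0$, and $\mathsf Ee^{-2sZ}\le1$ for $n\ge2s$. So the laws of $Z$ are tight, their limits are carried by $[0,\infty)$, and $e^{-sZ}$ is uniformly integrable. Every limit law therefore has Laplace transform $e^{-\tau\psi}$. This proves (a).

Since (a) holds for every $\tau>0$, the law of $S_\psi(1)$ is infinitely divisible. Its Lévy–Khintchine representation [19, Ch. 15] is the formula in (b). The bound on its mean follows from $nE_0(s/n,P_n,W)\le sI(P_n,W)$.

For (c), we use the classical criterion [19, Ch. 15]. If sums of $n$ i.i.d. variables $\xi_{n,j}$ converge in law to an infinitely divisible law with Lévy measure $\nu$, then $n\Pr\{\xi_{n,1}>u\}\to\nu((u,\infty))$ for each $u>0$ that is not an atom of $\nu$. □

## Appendix B: Proofs of Corollaries 1 and 2

*Corollary 1.* By (4) and Lemma 1, every tangent $\psi=\lim\Psi_n(P_n)$ has the form $\psi_\ell(s)=d_\ell s$ with $d_\ell\le\liminf I(P_n,W_\ell)$. Therefore
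$$\limsup_n\sum_\ell w_\ell\mathbf 1\{I(P_n,W_\ell)\le R\}\le F_w(R|\psi).$$
By (3), $\overline C(\varepsilon|\boldsymbol W)$ is at most the right side of (5).

Conversely, a fixed $P\in\mathcal P$ gives the tangent $(sI(P,W_\ell))_\ell$, which lies in every tangent set. Theorem 4 yields
$$\limsup_ne_n(R)\le\inf_{P\in\mathcal P}\sum_\ell w_\ell\mathbf 1\{I(P,W_\ell)\le R\}.$$
This is at most $\varepsilon$ whenever $R$ is below the right side of (5). □

*Corollary 2.* Let $\hat C=\max_\ell C_\ell$, and let $p(R)$ be the supremum of $1-F_w(R|\psi)$ over all tangents. By (3), the stated limit follows once we show that $Rp(R)\to\kappa$ as $R\to\infty$.

By Lemma 1(c) and right continuity, every tangent satisfies $\sum_\ell w_\ell\nu_\ell((u,\infty))\le\kappa/u$ for all $u>0$. Fix $\eta\in(0,1/2)$, and call a jump *large* if it exceeds $\eta^3R$. The number of large jumps of $S_{\psi_\ell}(1)$ is Poisson with mean at most $\hat C/(\eta^3R)$. The remainder of $S_{\psi_\ell}(1)$ has mean at most $\hat C$ and variance at most $\eta^3R\hat C$.

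If $S_{\psi_\ell}(1)>R$, then the remainder exceeds $\eta R$, or there are at least two large jumps, or some jump exceeds $(1-\eta)R$. For large $R$ this gives
$$p(R)\le\frac{\eta^3R\hat C}{(\eta R-\hat C)^2}+\Big(\frac{\hat C}{\eta^3R}\Big)^2+\frac{\kappa}{(1-\eta)R}.$$
Letting $R\to\infty$ and then $\eta\downarrow0$ shows that $\limsup Rp(R)\le\kappa$.

For the lower bound, take $t_j\to\infty$ and $P_j\in\mathcal P$ that attain $\kappa$ in the limit. Fix $u>R$, put $n_j=\lfloor t_j/u\rfloor$, and pass to a subsequence on which $K_{n_j}$ and $\Psi_{n_j}(P_j)$ converge. By Lemma 1(c), the resulting tangent has $\sum_\ell w_\ell\nu_\ell((R,\infty))\ge\kappa/u$. Moreover,
$$\Pr\{S_{\psi_\ell}(1)>R\}\ge1-e^{-\nu_\ell((R,\infty))}\ge\nu_\ell((R,\infty))-(\hat C/R)^2.$$
Letting $u\downarrow R$ gives $p(R)\ge\kappa/R-(\hat C/R)^2$.

Finally, if $\kappa=0$ then (4) holds and Corollary 1 applies. If $\kappa>0$, then $\overline C(\varepsilon|\boldsymbol W)$ is unbounded in $\varepsilon$, whereas the right side of (5) is at most $\hat C$. □

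## References

[1] J. Wolfowitz, *Coding Theorems of Information Theory*, 3rd ed. Springer, 1978.

[2] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[3] R. Ahlswede, "The weak capacity of averaged channels," *Z. Wahrsch. Verw. Geb.*, vol. 11, 1968.

[4] K. Winkelbauer, "On discrete channels decomposable into memoryless components," *Kybernetika*, vol. 8, 1972.

[5] H. Yagi and R. Nomura, "Single-letter characterization of epsilon-capacity for mixed memoryless channels," arXiv:1407.0124, 2014.

[6] H. Yagi, T. S. Han, and R. Nomura, "First- and second-order coding theorems for mixed memoryless channels with general mixture," arXiv:1501.05887, 2015.

[7] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*. Cambridge Univ. Press, 2025.

[8] U. Augustin, "Gedächtnisfreie Kanäle für diskrete Zeit," *Z. Wahrsch. Verw. Geb.*, vol. 6, 1966.

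[9] J. Beck and I. Csiszár, "Medium converse for memoryless channels with arbitrary alphabets," *Probl. Control Inf. Theory*, vol. 7, 1978.

[10] B. Nakiboğlu, "The sphere packing bound via Augustin's method," arXiv:1611.06924, 2016.

[11] R. G. Gallager, "A simple derivation of the coding theorem and some applications," *IEEE Trans. Inf. Theory*, vol. 11, 1965.

[12] T. Tao, "Szemerédi's regularity lemma revisited," *Contrib. Discrete Math.*, vol. 1, 2006.

[13] R. Ahlswede, "An elementary proof of the strong converse theorem for the multiple-access channel," *J. Combin. Inform. System Sci.*, vol. 7, 1982.

[14] W. Fu, Y. Han, G. Wang, J. Yan, P. Zhang, and Z. Zhou, "Sharp small-deviation inequalities for sums of independent nonnegative random variables," arXiv:2607.23980, 2026.

[15] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

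[16] M. Hayashi, "Information spectrum approach to second-order coding rate in channel coding," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[17] J. H. B. Kemperman, "On the Shannon capacity of an arbitrary channel," *Indag. Math. (Proc.)*, vol. 77, 1974.

[18] N. V. Krylov, "On the rate of convergence of finite-difference approximations for Bellman's equations," *St. Petersburg Math. J.*, vol. 9, 1998.

[19] O. Kallenberg, *Foundations of Modern Probability*, 2nd ed. Springer, 2002.
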